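\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Berry--Ess\'een lower bounds for symmetric estimators of the fractional Ornstein--Uhlenbeck drift under fixed step size observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

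\begin{document}
\maketitle

\begin{abstract}
Let the fractional Ornstein--Uhlenbeck process $\dif X_t=-\theta X_t\dif t+\dif B^H_t$, $X_0=0$, with known $H\in(0,\frac34)$, be observed at times $h,2h,\dots,nh$, where $h$ is fixed. Tang, Li, Yang, Yi and Chen proved that the moment estimator of $\theta$ approaches its normal limit in Kolmogorov distance at rate $n^{-1/2}$ for $H\le\frac58$ and $n^{4H-3}$ for $H>\frac58$. We ask how fast a permutation invariant estimator can approach the same limit, uniformly over a compact interval of drifts. The best possible rate is $n^{-1/2}$ for $H\le\frac58$ and $n^{2-4H}$ for $\frac58<H<\frac23$. For $\frac23\le H<\frac34$ we attain $n^{8H-6}$, with a logarithmic loss at $H=\frac23$, but prove no matching lower bound. Hence their rate is optimal in this class exactly when $H\le\frac58$. The main step shows that, for $H<\frac23$, the first two sample moments retain all but a polylogarithmic amount of the Fisher information in the order statistics.
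\end{abstract}

\noindent\emph{Keywords:} Fractional Ornstein--Uhlenbeck process; Berry--Ess\'een bound; Kolmogorov distance; Order statistics; Fisher information.

\noindent\emph{AMS Subject Classification:} 62M09, 60G22, 60F05, 62B05.

\section{Introduction and main results}

Consider the Langevin equation
\begin{equation}\label{fou}
\dif X_t=-\theta X_t\dif t+\dif B^H_t,\qquad X_0=0,
\end{equation}
where $\theta>0$ is unknown and $B^H$ is a fractional Brownian motion with known index $H\in(0,\frac34)$. We observe $X=(X_h,\dots,X_{nh})$ for a fixed $h>0$. Let $\rho_k$ be the covariance at lag $kh$ of the stationary solution, and put
\[
a=a(\theta)=\rho_0=H\Gamma(2H)\theta^{-2H},\qquad \sigma_B^2=2\sum_{k\in\mathbb Z}\rho_k^2,\qquad \sigma_1=\frac{\theta\sigma_B}{2Ha}.
\]
The moment estimator is $\hat\theta_n=a^{-1}(B_n)$, where $B_n=\frac1n\sum_{j=1}^nX_{jh}^2$; see \cite{HH21,HNZ19}. For any estimator $T_n$, write
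\[
\Delta_n(T_n,\theta)=\sup_{x\in\R}\Big|P_\theta\big(\sqrt n(T_n-\theta)\le x\big)-\Phi\big(x/\sigma_1(\theta)\big)\Big|.
\]
Tang, Li, Yang, Yi and Chen \cite[Theorem 1.1]{TLYYC} proved that
\begin{equation}\label{source}
\Delta_n(\hat\theta_n,\theta)\le C_{\theta,H,h}\times
\begin{cases} n^{-1/2},& H\in(0,\frac58],\\ n^{4H-3},& H\in(\frac58,\frac34).\end{cases}
\end{equation}

Related upper bounds for high frequency observations appear in \cite{DEKN22} and, more recently, in \cite{Dou26,EC26}. Two-sided bounds for normalized quadratic variations are given in \cite{BBNP12,EV19}. Tudor and Yoshida \cite{TY24} obtain an Edgeworth expansion for the continuous time moment estimator. Each of these works studies specified statistics, so they leave open whether a different estimator can improve on \eqref{source}.

We study this question for all estimators that, like $\hat\theta_n$, use the data only through the empirical measure. Call $T_n$ \emph{symmetric} if it is a measurable function of the increasing rearrangement $X^\uparrow$ of $X$ and, possibly, of an independent random variable with known law. This covers estimators built from any number of averages $\frac1n\sum_jg(X_{jh})$, quantile estimators, and minimum distance estimators of the type in \cite{PTV20}. Our first result is a lower bound for the whole class.

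\begin{theorem}\label{th1}
Let $H\in(0,\frac23)$. There is a set $\mathcal E\subset(0,\infty)$, finite on every compact subinterval, with the following property. For each $\theta_0\notin\mathcal E$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every symmetric estimator $T_n$ satisfies
\begin{equation}\label{lower}
\sup_{|\theta-\theta_0|\le5\sigma_1(\theta_0)/\sqrt n}\Delta_n(T_n,\theta)\ge c\,r_n,\qquad
r_n=\begin{cases} n^{-1/2},& H\in(0,\frac58],\\ n^{2-4H},& H\in(\frac58,\frac23).\end{cases}
\end{equation}
\end{theorem}

For $H\le\frac58$ this matches \eqref{source}. For $H>\frac58$ there is a gap, and our second result closes it from above when $H<\frac23$.

\begin{theorem}\label{th2}
Let $H\in(\frac58,\frac34)$ and let $\Theta\subset(0,\infty)$ be a compact interval. There are non-randomized symmetric estimators $\tilde\theta_n$ such that, for large $n$,
\[
\sup_{\theta\in\Theta}\Delta_n(\tilde\theta_n,\theta)\le C_{\Theta,H,h}\times
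\begin{cases} n^{2-4H},& H\in(\frac58,\frac23),\\ n^{-2/3}(\log n)^4,& H=\frac23,\\ n^{8H-6},& H\in(\frac23,\frac34).\end{cases}
\]
\end{theorem}

The lower bound rests on a description of the information left in the sample once its time order is erased. The same description shows that $\sigma_1^2$ is the efficient variance for symmetric estimators, which is the reason for keeping it in the definition of $\Delta_n$.

\begin{theorem}\label{th3}
{\rm(i)} Let $H\in(0,\frac34)$ and $\theta_0>0$. The experiment of observing $X^\uparrow$ is locally asymptotically normal at $\theta_0$, with rate $\sqrt n$ and information $\sigma_1^{-2}(\theta_0)$. In particular, if $T_n$ is symmetric and $\sqrt n(T_n-\theta_n)$ converges in law to $N(0,s^2)$ under every sequence $\theta_n=\theta_0+O(n^{-1/2})$, then $s\ge\sigma_1(\theta_0)$.

{\rm(ii)} Let $H\in(0,\frac23)$. Let $I_n^\uparrow(\theta)$ and $I_n^{(2)}(\theta)$ be the Fisher information in $X^\uparrow$ and in $(\sum_jX_{jh},\sum_jX_{jh}^2)$, respectively. Then, locally uniformly in $\theta$ and for large $n$,
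\[
0\le I_n^\uparrow(\theta)-I_n^{(2)}(\theta)\le C(\log n)^C.
\]
\end{theorem}

Combining the first two theorems gives the optimal rate.

\begin{corollary}\label{cor}
Let $\Theta\subset(0,\infty)$ be a compact interval with non-empty interior. Let $\mathcal D_n$ be the infimum of $\sup_{\theta\in\Theta}\Delta_n(T_n,\theta)$ over all symmetric $T_n$. If $H\in(0,\frac23)$, then $\mathcal D_n\asymp r_n$. For $H\in(0,\frac34)$, the rate in \eqref{source} is the order of $\mathcal D_n$ if and only if $H\le\frac58$.
\end{corollary}

\begin{remark}
As $H$ crosses $\frac58$, the moment estimator becomes slower than $n^{-1/2}$, while the optimal rate becomes faster. Here is an informal explanation. For $H>\frac12$, the variance of $\sqrt nB_n$ falls short of its limit by an amount of order $n^{4H-3}$. This leaves room to add a perturbation that cancels the skewness, which has order $n^{-1/2}$ when $H<\frac23$. By the Cauchy--Schwarz inequality, such a perturbation has a fourth moment of order at least $n^{-1}/n^{4H-3}=n^{2-4H}$.
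\end{remark}

\begin{remark}
We do not determine the order of $\mathcal D_n$ for $H\ge\frac23$. Theorem~\ref{th1} says nothing about estimators that use the time order, such as the lagged moment estimators of \cite{HH21}, or about normal limits with variance larger than $\sigma_1^2$. We treat only fractional Brownian noise.
\end{remark}

Several ideas below have predecessors. Han and Niles-Weed \cite{HNW24} and Liang and Han \cite{LH25} study randomly permuted vectors with independent coordinates, and Lemma~\ref{swap} is an infinitesimal relative of \cite[Theorem 1.6]{HNW24}. Our coordinates are dependent, and we need to compare expectations with an error smaller than $n^{-1/2}$. Replacing a quadratic form by its projection on permutation invariant quantities is analogous to the Boltzmann--Gibbs principle \cite{BR84}. For independent observations, Pfanzagl \cite{Pf79} showed that first order efficiency constrains the term of order $n^{-1/2}$. The last step of our lower bound is a quantitative form of the argument behind H\'ajek's convolution theorem \cite{Haj70}.

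Section~\ref{sec2} collects covariance estimates and expansions. Theorem~\ref{th1} is proved in Section~\ref{sec3}, and the other results in Section~\ref{sec4}. The Appendix contains the proofs of the preliminary lemmas.

\section{Preliminaries}\label{sec2}

Throughout, $n$ is large and $\theta$ ranges over a compact interval $\Theta$. The constants $c,C$ depend only on $H,h,\Theta$, and in Section~\ref{sec33} also on $\theta_0$. A dot denotes $\partial_\theta$, the standard normal density is $\phi$, and $\one=(1,\dots,1)^\top$. For matrices, $\|\cdot\|$ is the operator norm and $\le$ is the order of quadratic forms.

We write $x\lesssim y$ for $x\le C(\log n)^Cy$, and $O_2(y)$ for a random variable whose $L^2$ norm is $\lesssim y$. An event is \emph{negligible} if its probability is $O(n^{-k})$ for every $k$. Put
\[
\Lambda=n^{(2H-1)\vee0},\qquad \eps=\frac{\Lambda^2}n,\qquad \omega_n=\Big(\sum_{k=1}^nk^{3H-3}\Big)^2.
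\]
We always have $\omega_n\ge c\Lambda^3/n$. If $H<\frac23$, then $\omega_n\le C$ and $\Lambda^3\le n^{1-c}$.

\begin{lemma}\label{cov}
The covariance matrix $\Sigma$ of $X$ has the following properties.
\begin{itemize}
\item[\rm(a)] $\Sigma\ge cI$, and both $\dot\Sigma$ and $\ddot\Sigma$ lie between $-C\Sigma$ and $C\Sigma$.
\item[\rm(b)] For every $j$, $|\Sigma_{jj}-a|+|\dot\Sigma_{jj}-\dot a|\le Ce^{-cj}$, $\sum_i\Sigma_{ij}^2\le C$ and $\sum_i|\Sigma_{ij}|\le C\Lambda$. Moreover $\one^\top\Sigma\one\ge cn\Lambda$.
\item[\rm(c)] $\frac2n\tr\Sigma^2=\sigma_B^2(1-\nu\eps)+O(1/n)$. Here $\sigma_B$ and $\nu$ are smooth in $\theta$, with $\nu>0$ if $H>\frac12$ and $\nu=0$ otherwise.
\item[\rm(d)] $(\Sigma^3)_{jj}\le C\omega_n$. If $H<\frac23$, then $\frac1n\tr\Sigma^3\to\mu_3:=\sum_{k,l}\rho_k\rho_l\rho_{k+l}$ and
\[
\sum_j\big((\Sigma^2)_{jj}-\sigma_B^2/2\big)^2\le Cn^{1/3}.
\]
\end{itemize}
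\end{lemma}

The next lemma is a classical type of Edgeworth expansion.

\begin{lemma}\label{edge}
Let $U=\mu+\sum_{i=1}^n\lambda_i(N_i^2-1)+\zeta$, where the $N_i$ are independent standard normal variables, $\lambda_i\ge c/\sqrt n$, and $\zeta$ is centered and independent of them. Let $U$ have variance $1+v$ and third cumulant $\kappa$. If $\iota=\mu^2+v^2+\sum_i\lambda_i^4+\E\zeta^4$ is small enough, then, uniformly in $x$,
\[
P(U\le x)=\Phi(x)-\phi(x)\Big[\mu+\frac v2x+\frac\kappa6(x^2-1)\Big]+O(\iota).
\]
\end{lemma}

As in \cite{TLYYC}, we transfer the problem to the scale of $B_n$. Define the non-increasing map $g_\theta(t)=\sqrt n(a(t)-a(\theta))/\sigma_B(\theta)$, with $a(t)=+\infty$ for $t\le0$. Let $\Psi_\theta$ be the distribution function of $g_\theta(\theta+\sigma_1N_1/\sqrt n)$. By monotonicity,
\begin{equation}\label{mono}
\sup_x|P_\theta(g_\theta(T_n)\le x)-\Psi_\theta(x)|\le\Delta_n(T_n,\theta),
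\end{equation}
with equality when $T_n>0$. Put $b=(2H+1)\sigma_B/(4Ha)$. Expanding $a^{-1}$ gives $\Psi_\theta(x)=\Phi(x-bx^2/\sqrt n+O(|x|^3/n))$ for $|x|\le n^{1/8}$. Using monotonicity for the other $x$, we get
\begin{equation}\label{target}
\Psi_\theta(x)=\Phi(x)-\phi(x)\,bx^2/\sqrt n+O(1/n).
\end{equation}

The variable $S_\theta=g_\theta(\hat\theta_n)=\sqrt n(B_n-a)/\sigma_B$ has mean and third cumulant
\[
m_n=\frac{\tr\Sigma-na}{\sigma_B\sqrt n},\qquad \kappa_n=\frac{8\tr\Sigma^3}{\sigma_B^3n^{3/2}}.
\]
Lemma~\ref{cov} gives $\tr\Sigma^4\le Cn\Lambda\omega_n$ and
\begin{equation}\label{cum}
|m_n|+|\dot m_n|\le C/\sqrt n,\qquad |\kappa_n|+|\dot\kappa_n|\le C\omega_n/\sqrt n.
\end{equation}
Lemma~\ref{edge} with $\zeta=0$ therefore yields, uniformly in $x$ and $\theta$,
\begin{equation}\label{compare}
\begin{split}
&\Psi_\theta(x)-P_\theta(S_\theta\le x)=\phi(x)\pi_\theta(x)+O(\Lambda\omega_n/n),\\
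&\pi_\theta(x)=m_n-\frac{\kappa_n}6-\frac{\nu\eps}2x+\Big(\frac{\kappa_n}6-\frac b{\sqrt n}\Big)x^2.
\end{split}
\end{equation}
In particular, \eqref{source} holds uniformly on $\Theta$, and $\Delta_n(\hat\theta_n,\theta)\asymp n^{4H-3}$ for $H>\frac58$. If $H<\frac23$, the coefficient of $x^2$ in $\pi_\theta$, multiplied by $\sqrt n$, tends to
\[
\chi(\theta)=\frac{4\mu_3}{3\sigma_B^3}-b.
\]
The exceptional set in Theorem~\ref{th1} is $\mathcal E=\{\theta:\chi(\theta)=0\}$.

\begin{lemma}\label{zeros}
If $H<\frac23$, then $\chi$ has finitely many zeros in each compact subinterval of $(0,\infty)$.
\end{lemma}

Finally, we recall three facts of Gaussian analysis \cite{NP12,Nu06}.
\begin{itemize}
\item[(G1)] Let $V_1,V_2$ be centered and jointly normal with correlation $r$. If $g_i$ has Hermite rank at least $k$ for the law of $V_i$, then $|\E g_1(V_1)g_2(V_2)|\le|r|^k\|g_1(V_1)\|_2\|g_2(V_2)\|_2$.
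\item[(G2)] Let $(d,V)$ be a centered Gaussian vector and let the $g_j$ have bounded continuous derivatives. The $L^2$ bound for the divergence operator gives
\begin{multline*}
\E\Big(\sum_j\big(d_jg_j(V_j)-\E[d_jV_j]g_j'(V_j)\big)\Big)^2\\
\le\sum_{i,j}\E[d_id_j]\Big(\E[g_i(V_i)g_j(V_j)]+\E[V_iV_j]\,\E[g_i'(V_i)g_j'(V_j)]\Big).
\end{multline*}
\item[(G3)] On Gaussian polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent. If $U$ has degree at most two, then $P(|U|>t\|U\|_2)\le Ce^{-ct}$.
\end{itemize}

\section{Proof of Theorem~\ref{th1}}\label{sec3}

For a symmetric matrix $M$, let
\[
\cS_M=\tfrac12\big(X^\top\Sigma^{-1}M\Sigma^{-1}X-\tr\Sigma^{-1}M\big).
\]
The score of $X$ is $\cS_{\dot\Sigma}$, so the score of $X^\uparrow$ is $\ell_\theta=\E[\cS_{\dot\Sigma}\mid X^\uparrow]$. We will express it through the symmetric variables
\[
Q=|X|^2-\tr\Sigma=\cS_{2\Sigma^2},\qquad Z=\frac{\one\cdot X}{(\one^\top\Sigma\one)^{1/2}},\qquad W=Z^2-1.
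\]
We write $U\equiv U'$ when $\E[U\mid X^\uparrow]=\E[U'\mid X^\uparrow]$.

\subsection{Quadratic forms conditioned on the order statistics}\label{sec31}

We start with independent coordinates.

\begin{lemma}\label{swap}
Let $v,d\in\R^n$ be deterministic and $\eta\sim N(0,I)$. Let $J$ be a set of $N\ge1$ indices such that $|v_j-m|\le1$ for $j\in J$. Then, with an absolute constant $C$,
\[
\Big\|\E\Big[\sum_{i\in J}d_i\eta_i\Bigm|(v+\eta)^\uparrow\Big]\Big\|_2^2
\le\frac CN\sum_{i\in J}d_i^2+\frac CN\int_\R\Big(\sum_{i\in J}d_i\phi'(x-v_i)\Big)^2\frac{e^{|x-m|}}{\phi(x-m)}\dif x.
\]
\end{lemma}

\begin{proof}
Put $\xi=v+\eta$, $p_j=\phi(\cdot-v_j)$ and $q_j=-\phi'(\cdot-v_j)$, so that $\eta_i=q_i(\xi_i)/p_i(\xi_i)$. Let $F$ be bounded and symmetric. Exchanging the $i$th and $j$th variables of integration gives
\[
\E[F(\xi)\eta_i]=\E\Big[F(\xi)\frac{q_i(\xi_j)}{p_j(\xi_j)}\frac{p_j(\xi_i)}{p_i(\xi_i)}\Big].
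\]
This also holds for $i=j$. Averaging over $j\in J$ shows that $\sum_{i\in J}d_i\eta_i$ has the same conditional expectation as
\[
\frac1N\sum_{j\in J}\frac{\sum_{i\in J}d_iq_i(\xi_j)}{p_j(\xi_j)}
+\frac1N\sum_{i,j\in J,\ i\ne j}d_i\frac{q_i(\xi_j)}{p_j(\xi_j)}\Big(\frac{p_j(\xi_i)}{p_i(\xi_i)}-1\Big).
\]
The terms of the first sum are independent and centered, and $1/p_j(x)\le Ce^{|x-m|}/\phi(x-m)$. This gives the integral in the statement. In the second sum, each term is a product of two independent centered factors, so terms with different pairs $\{i,j\}$ are orthogonal. Each has second moment at most $Cd_i^2$, because $|v_i-v_j|\le2$.
\end{proof}

Because the step size is fixed, $\Sigma\ge cI$, so $X$ has a white noise component. In this subsection and the next we multiply $X$ by a constant so that $\Sigma\ge4I$, and rescale $a$ and $\sigma_B$ accordingly. This does not affect the statement of Proposition~\ref{score} below. We may then write
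\[
X=V+\eta,\qquad V\sim N(0,\Omega),\quad\Omega=\Sigma-I,\quad\eta\sim N(0,I),
\]
with $V$ and $\eta$ independent.

Let $z=\Sigma\one/(\one^\top\Sigma\one)$ and $\Pi=z\one^\top$. By Lemma~\ref{cov}(b), $|z_j|\le C/n$ and $\|\Pi\|\le C$. The matrix $\Pi$ is an orthogonal projection for the inner product defined by $\Sigma^{-1}$. To a symmetric matrix $M$ we associate
\begin{equation}\label{defA}
A=\tfrac12(I-\Pi)M(I+\Pi^\top),\qquad d=A\Omega^{-1}V,\qquad D=\frac{d\cdot V}{n(a-1)}.
\end{equation}
Direct calculation gives
\begin{equation}\label{idA}
A+A^\top=M-(\one^\top M\one)zz^\top,\qquad\sum_jd_j=0,\qquad\E[d_iV_j]=A_{ij}.
\end{equation}
We have $\Omega^{-1}\le2\Sigma^{-1}$ and $(I+\Pi^\top)\Sigma^{-1}(I+\Pi)\le4\Sigma^{-1}$. Hence, with $\widetilde M=M\Sigma^{-1}M$,
\begin{equation}\label{covd}
\Cov(d)\le4\widetilde M+4(\one^\top\widetilde M\one)zz^\top,\qquad
\E D^2\le\frac C{n^2}\Big((\tr A)^2+\tr\big(\Cov(d)\,\Omega\big)\Big).
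\end{equation}

\begin{proposition}\label{step}
For every symmetric $M$,
\[
\cS_M\equiv\frac{\one^\top M\one}{2\,\one^\top\Sigma\one}\,W+D\,(V\cdot\eta)+O_2(s),
\quad\text{where}\quad s^2=\max_j\E d_j^2+\frac\Lambda n\sum_jA_{jj}^2+\Lambda\,\E D^2.
\]
The same holds when $(X,\Sigma,a)$ is replaced throughout by $(V,\Omega,a-1)$.
\end{proposition}

\begin{proof}
We use only $\Sigma\ge3I$ and the bounds on $\Sigma$ in Lemma~\ref{cov}(b). These also hold for $\Omega$, which proves the last assertion.

For a smooth compactly supported $F$, Gaussian integration by parts gives
\[
\E[F(X)\cS_{A+A^\top}]=\sum_{i,j}A_{ij}\E[\partial_{ij}F(X)]=\E[F(X)\,d\cdot\eta].
\]
Thus $\cS_{A+A^\top}=\E[d\cdot\eta\mid X]$. Also $\cS_{zz^\top}=W/(2\,\one^\top\Sigma\one)$. By \eqref{idA}, it remains to show that
\[
\E[\tilde d\cdot\eta\mid X^\uparrow]=O_2(s),\qquad \tilde d=d-DV.
\]
By homogeneity we may take $s=1$.

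\emph{Step 1: localization.} Put $L=\log n$. Let $\mathcal A$ be the event that $\max_j|V_j|\le L$, $\max_j|d_j|\le L$ and $|D|\le L^2\Lambda^{-1/2}$. Its complement is negligible and can be discarded. On $\mathcal A$ we have $\max_j|\tilde d_j|\lesssim1$.

Choose a smooth $\psi$ supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\psi(\cdot-m)=1$. On $\mathcal A$,
\[
\tilde d\cdot\eta=\sum_{|m|\le L+1}\ \sum_j\tilde d_j\psi(V_j-m)\eta_j.
\]
There are $O(L)$ values of $m$, so it is enough to treat each one. Condition on $V$ and apply Lemma~\ref{swap} with $J=\{j:|V_j-m|\le1\}$ and $N=|J|$. The first term of that lemma is $\lesssim1$ on $\mathcal A$. In the second term, the function $v\mapsto\psi(v-m)\phi'(x-v)$ has $C^1$ norm at most $C(1+|x-m|)^2e^{|x-m|}\phi(x-m)$. The square of this bound is integrable against the weight in the lemma. It therefore suffices to prove
\begin{equation}\label{cell}
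\E\Big[\frac1N\Big(\sum_j\tilde d_jg(V_j)\Big)^2;\ \mathcal A,\ N\ge1\Big]\lesssim1
\end{equation}
for every $C^1$ function $g$ supported in $[m-1,m+1]$ with $|g|,|g'|\le1$.

\emph{Step 2: the size of $N$.} Let $p_j=P(j\in J)$, and let $p$ be the mass of $[m-1,m+1]$ under $N(0,a-1)$. For $j>L^2$ we have $p_j\asymp p$, so $\sum_jp_j\lesssim1+np$. By (G1) and Lemma~\ref{cov}(b),
\begin{equation}\label{geb}
\Var\sum_jg_j(V_j)\le C\Lambda\sum_j\E g_j(V_j)^2
\end{equation}
for arbitrary $g_j$. The factor $\Lambda$ can be dropped when all $g_j$ have Hermite rank at least two.

Let $N_0$ be the number of indices $j>L^2$ in $J$, so that $\E N_0\asymp np$. The first chaos component of $N_0$ is normal with variance $\lesssim\Lambda np^2$. Its absolute value exceeds $\frac14\E N_0$ only on a negligible event. The higher components together have variance at most $Cnp$. Hence $P(N<\frac12\E N_0)\le C/(np)$.

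On $\mathcal A$, the integrand in \eqref{cell} is $\lesssim N$. The event $\{N<\frac12\E N_0\}$ thus contributes $\lesssim1$. Outside it, $N\ge1$ implies $N\ge c(1+np)$. So we need only prove
\begin{equation}\label{cell2}
\E\Big[\Big(\sum_j\tilde d_jg(V_j)\Big)^2;\ \mathcal A\Big]\lesssim1+np.
\end{equation}

\emph{Step 3: cancellation.} Write $g(v)=c_{0j}+c_{1j}v+g_j(v)$, where $c_{0j}=\E g(V_j)$ and $c_{1j}=\E g'(V_j)$. Then $g_j$ and $g_j'$ have Hermite ranks at least two and one, and both have second moment at most $p_j$. Let $c_0,c_1$ be the corresponding coefficients for $N(0,a-1)$. We have $|c_{0j}-c_0|+|c_{1j}-c_1|\le Ce^{-cj}$. Since $\sum_jd_j=0$,
\begin{equation}\label{dg}
\sum_jd_jg(V_j)=c_1n(a-1)D+\sum_j\big(d_jg_j(V_j)-A_{jj}g_j'(V_j)\big)+\sum_jA_{jj}g_j'(V_j)+O_2(1).
\end{equation}
By (G2) and (G1), the first sum on the right has second moment at most
\[
C\sum_{i,j}\Omega_{ij}^2\sqrt{p_ip_j}\le C\sum_jp_j.
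\]
In the second sum, the indices $j\le L^2$ contribute $O_2(1)$, because $|A_{jj}|\le C$. By \eqref{geb}, the other indices contribute a variance of at most $C\Lambda p\sum_jA_{jj}^2\le Cnp$.

Next, $\sum_jV_jg(V_j)$ has mean $\sum_j\Omega_{jj}c_{1j}=c_1n(a-1)+O(1)$, and its variance is $\lesssim\Lambda(1+np)$ by \eqref{geb}. Since $D^2\lesssim1/\Lambda$ on $\mathcal A$, we have there
\[
D\sum_jV_jg(V_j)=c_1n(a-1)D+O_2\big(\sqrt{1+np}\big).
\]
Subtracting this from \eqref{dg} proves \eqref{cell2}.
\end{proof}

\subsection{The score of the order statistics}

\begin{proposition}\label{score}
{\rm(i)} If $H<\frac34$, then $\ell_\theta=\dot a\,\sigma_B^{-2}Q+O_2(\Lambda)$.

{\rm(ii)} If $H<\frac23$, then
\[
\ell_\theta=\alpha Q+\beta W+\gamma WQ+O_2(1),
\]
where $\alpha,\beta,\gamma$ are deterministic functions of $(n,\theta)$ satisfying
\[
\alpha=\dot a\,\sigma_B^{-2}+O(\eps),\qquad|\dot\alpha|\le C,\qquad|\beta|+|\dot\beta|\le C\Lambda,\qquad|\gamma|+|\dot\gamma|\le C\eps.
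\]
\end{proposition}

\begin{proof}
All random variables in this proof have $L^4$ norms bounded by a power of $n$, so negligible events can be discarded.

\emph{Step 1: the first projection.} Let $M_0$ be either $\dot\Sigma$ or $2\Omega$. Its diagonal entries converge exponentially to a limit $a_*$, equal to $\dot a$ or $2(a-1)$. Take $M=M_0-2\alpha(M_0)\Sigma^2$ in \eqref{defA}, where
\[
\alpha(M_0)=\frac{\tr M_0-(\one^\top M_0\one)|z|^2}{2\tr\Sigma^2-2(\one^\top\Sigma^2\one)|z|^2}=\frac{a_*}{\sigma_B^2}+O(\eps).
\]
This choice makes $\tr A=0$. By Lemma~\ref{cov}(a), $\widetilde M\le C\Sigma^3$ and $\|M\|\le C\Lambda^2$. So \eqref{covd} gives
\begin{equation}\label{dbounds}
\E d_j^2\le C\big((\Sigma^3)_{jj}+\Lambda^3/n\big),\qquad\|\Cov(d)\|\le C\Lambda^3,\qquad\E D^2\le\frac{C\Lambda}n\max_j\E d_j^2.
\end{equation}
Moreover, by \eqref{idA},
\begin{equation}\label{diag}
|A_{jj}|\le C\big(e^{-cj}+|(\Sigma^2)_{jj}-\sigma_B^2/2|+\eps\big).
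\end{equation}

For every $H<\frac34$ we have $(\Sigma^3)_{jj}\le C\Lambda$. Hence $s^2\le C\Lambda$ and $D(V\cdot\eta)=O_2(\Lambda)$. The coefficient of $W$ in Proposition~\ref{step} is $O(\Lambda)$. Therefore
\begin{equation}\label{crude}
\cS_{M_0}\equiv\alpha(M_0)Q+O_2(\Lambda).
\end{equation}
Since $\eps\|Q\|_2\le C\Lambda$, this proves (i).

From now on let $H<\frac23$ and $M_0=\dot\Sigma$. By Lemma~\ref{cov}(d), \eqref{dbounds} and \eqref{diag},
\[
\E d_j^2\le C,\qquad\E D^2\le C\Lambda/n,\qquad\sum_jA_{jj}^2\le Cn^{1/3}.
\]
Thus $s\le C$. With $\alpha=\alpha(\dot\Sigma)$ and $\beta=\one^\top M\one/(2\,\one^\top\Sigma\one)$, we obtain
\begin{equation}\label{first}
\cS_{\dot\Sigma}\equiv\alpha Q+\beta W+D(V\cdot\eta)+O_2(1).
\end{equation}

\emph{Step 2: the second projection.} For symmetric $F$, the function $v\mapsto\E[F(v+\eta)\,v\cdot\eta]$ is symmetric. Consequently
\begin{equation}\label{replace}
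D(V\cdot\eta)\equiv\E[D\mid V^\uparrow]\,(V\cdot\eta).
\end{equation}
Now $D$ is a centered quadratic form in $V$. It equals $\cS_{M'}$ for the vector $V$, where
\[
M'=\frac{\Omega A+A^\top\Omega}{n(a-1)}.
\]
We apply Proposition~\ref{step} to $V$ and $M'$, and mark the associated objects by primes.

Since $A\Sigma^{-1}=\frac12(I-\Pi)M\Sigma^{-1}(I+\Pi)$, we have $|Ax|\le C\Lambda|\Sigma x|$ for all $x$. Also $\|\Omega^{-1/2}A^\top\|^2=\|\Cov(d)\|\le C\Lambda^3$. Hence
\[
|\Omega^{-1/2}M'x|^2\le\frac C{n^2}\big(|\Omega^{1/2}Ax|^2+|\Omega^{-1/2}A^\top\Omega x|^2\big)\le\frac{C\Lambda^3}{n^2}|\Sigma x|^2.
\]
So $M'\Omega^{-1}M'\le Cn^{-1}\Sigma^2$. The columns of $\Sigma$ have bounded length, so the bound on $|Ax|$ also gives $|M'_{jj}|\le C\Lambda/n$ and $\|M'\|\le C\Lambda^3/n\le C$. By the Cauchy--Schwarz inequality,
\[
|\tr M'|\le\frac Cn\big(\tr\Omega^3\cdot\E|d|^2\big)^{1/2}\le C.
\]
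It follows from \eqref{idA} and \eqref{covd} that
\[
\E d_j'^2\le\frac Cn,\qquad|A'_{jj}|\le\frac{C\Lambda}n,\qquad
\E D'^2\le\frac C{n^2}\Big(1+\frac{\tr\Sigma^3+\Lambda^3}n\Big)\le\frac C{n^2}.
\]
Thus $s'^2\le C/n$ and $D'(V'\cdot\eta')=O_2(n^{-1/2})$. Writing $Z_V=\one\cdot V/(\one^\top\Omega\one)^{1/2}$, we get
\begin{equation}\label{second}
\E[D\mid V^\uparrow]=\gamma_0(Z_V^2-1)+O_2(n^{-1/2}),\qquad
\gamma_0=\frac{\one^\top\Omega A\one}{n(a-1)\,\one^\top\Omega\one}=O(\eps).
\end{equation}

\emph{Step 3: conclusion.} Outside a negligible event, $|V\cdot\eta|\lesssim\sqrt n$ and $|W|\lesssim1$. Also $\E(Z-Z_V)^2\le2n/(\one^\top\Sigma\one)\le C/\Lambda$, and $\eps\sqrt{n/\Lambda}\le1$. So \eqref{replace} and \eqref{second} give
\[
D(V\cdot\eta)\equiv\gamma_0W\,(V\cdot\eta)+O_2(1).
\]
Integration by parts gives $\E[V\cdot\eta\mid X]=\cS_{2\Omega}$, and $W$ is symmetric. By \eqref{crude} and $\eps\Lambda\le1$,
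\[
\gamma_0W\,(V\cdot\eta)\equiv\gamma WQ+O_2(1),\qquad\gamma=\gamma_0\,\alpha(2\Omega).
\]
Together with \eqref{first}, this is the required expansion.

It remains to bound the derivatives. By Lemma~\ref{cov}(a,b), the matrices $\Sigma,\dot\Sigma,\ddot\Sigma$ have norm $O(\Lambda)$. The derivative of $\log\one^\top\Sigma\one$ is bounded, $|\dot z|\le C/\sqrt n$, and the derivatives of $\tr M_0$ and $\tr\Sigma^2$ are $O(n)$. Hence $\alpha(M_0)$ has bounded derivative, and $\|\dot M\|+\|\dot A\|\le C\Lambda^2$. Differentiating the formulas for $\beta$ and $\gamma$ completes the proof.
\end{proof}

\subsection{Berry--Ess\'een type lower bound for symmetric estimators}\label{sec33}

Let $H<\frac23$ and fix $\theta_0$ in the interior of $\Theta$. For bounded $u$, define $\theta_u$ by $g_{\theta_0}(\theta_u)=u$. Then $\theta_u=\theta_0-\sigma_1(\theta_0)u/\sqrt n+O(1/n)$. Write $P_u$ and $\E_u$ for probability and expectation under $\theta_u$. From now on $S=S_{\theta_0}$, and $Z,W$ are computed with $\theta=\theta_0$. Put
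\[
\beps=\eps+n^{-1/2},\qquad\varrho_n=(\beps/n)^{1/2},\qquad K_n=(\log n)^{2/3},\qquad\cG=\{|S|\le K_n,\ |Z|\le K_n\}.
\]
The condition $H<\frac23$ gives $\beps^{\,3}\le n^{-1-c}$. Consequently
\begin{equation}\label{orders}
r_n\asymp\frac1{n\beps},\qquad\beps^{\,2}+\frac\Lambda n\le C\varrho_n,\qquad\varrho_n\le n^{-c}r_n.
\end{equation}
Note that $e^{CK_n}=n^{o(1)}$. By Bernstein's inequality for weighted sums of chi-square variables, $\cG^c$ is negligible under each $P_u$. All factors $n^{o(1)}$ below are independent of the estimator.

\begin{proposition}\label{transfer}
There are deterministic $c_1,c_2=O(\eps)$ and $c_3=O(\sqrt\eps)$ with the following property. Put $\Xi=c_1+c_2W$, $\Upsilon=c_3W$ and
\[
\widetilde L_u=\exp\big\{(1+\Xi)(uS-u^2/2)+u\Upsilon\big\}.
\]
Then, for $0\le u\le4$ and every bounded symmetric statistic $F$, randomized or not,
\[
\big|\E_uF-\E_0[F\widetilde L_u;\cG]\big|\le n^{o(1)}\Big(n^{-1/2}\,\E_0[F^2;\cG]^{1/2}+n^{-1}\|F\|_\infty\Big).
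\]
\end{proposition}

\begin{proof}
Let $L_u$ be the likelihood ratio of $X^\uparrow$ under $P_u$ and $P_0$. It is positive and smooth in $u$, and $\partial_u\log L_u=\ell_{\theta_u}\partial_u\theta_u$. At $\theta_u$ we have
\[
Q=\sigma_B(\theta_0)\sqrt n\,(S-u)+O(1),\qquad\partial_u\theta_u=\frac{\sigma_B(\theta_0)}{\sqrt n\,\dot a(\theta_u)}.
\]
Insert these into Proposition~\ref{score}(ii). By the derivative bounds, we may evaluate the coefficients and the normalization of $Z$ at $\theta_0$, at a cost of $O_2(n^{-1/2})$. This gives, under $P_u$,
\[
\partial_u\log L_u=(1+\Xi)(S-u)+\Upsilon+O_2(n^{-1/2})=\partial_u\log\widetilde L_u+O_2(n^{-1/2}).
\]
Let $R_u=(L_u/\widetilde L_u)^{1/2}-1$. Then
\begin{equation}\label{Ru}
R_u=\frac12\int_0^u\big(\partial_t\log L_t-\partial_t\log\widetilde L_t\big)(L_t/\widetilde L_t)^{1/2}\dif t.
\end{equation}
On $\cG$, both $\widetilde L_t$ and $1/\widetilde L_t$ are at most $n^{o(1)}$. Minkowski's inequality gives $\E_0[R_u^2;\cG]\le n^{-1+o(1)}$. The claim follows from $L_u=\widetilde L_u(1+2R_u+R_u^2)$ and the Cauchy--Schwarz inequality. Independent randomization does not change $L_u$.
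\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th1}.}
The set $\mathcal E$ is locally finite by Lemma~\ref{zeros}. Assume $\chi(\theta_0)\ne0$, let $T_n$ be symmetric, and put
\[
\delta=\max_{k\in\{0,1,2,3,4\}}\Delta_n(T_n,\theta_k).
\]
These five parameters lie in the interval in \eqref{lower}. We must show $\delta\ge cr_n$, so we may assume $\delta\le r_n\le n^{-1/2}$. Let $\tau$ be the point of $[-K_n,K_n]$ nearest to $g_{\theta_0}(T_n)$, and set
\[
\zeta=S+\Upsilon-\tau,\qquad y=e^\zeta-1.
\]

\emph{Step 1: $\tau$ is close to $S$.} By \eqref{mono} and \eqref{target}, $P_k(\tau\le t)=\Phi(t-k)+O(n^{-1/2})$. So $F=e^{k^2/2-k\tau}$ satisfies $\E_kF=1+O(n^{-1/2+o(1)})$. On $\cG$ we have $F\widetilde L_k=e^{k\zeta}+O(n^{o(1)}\eps)$. Proposition~\ref{transfer} gives
\[
\E_0[e^{k\zeta};\cG]=1+O(n^{o(1)}\beps),\qquad k=0,1,2.
\]
Hence $\E_0[y^2;\cG]\le n^{o(1)}\beps$. On $\cG$ we have $|\zeta|\le3K_n$, so $|\zeta|\le n^{o(1)}|y|$. Therefore
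\begin{equation}\label{close}
\E_0[\zeta^2+(\tau-S)^2;\cG]\le n^{o(1)}\beps.
\end{equation}

\emph{Step 2: comparison of the two laws.} Apply \eqref{mono} and \eqref{compare} at $\theta_k$, with $x=(t-k)\sigma_B(\theta_0)/\sigma_B(\theta_k)$. By \eqref{cum}, the coefficients of $\pi_\theta$ and their derivatives in $\theta$ are $O(\beps)$. So we may replace $x$ by $t-k$, and $\pi_{\theta_k}$ by $\pi=\pi_{\theta_0}$, at a cost of $O(\beps/\sqrt n)$. Using \eqref{orders}, we get
\begin{equation}\label{cdf}
P_k(\tau\le t)-P_k(S\le t)=\phi(t-k)\pi(t-k)+O(\delta+\varrho_n).
\end{equation}
Fix a smooth compactly supported $w\ge0$ with $\int w\phi=1$, and let
\[
F_k=e^{k^2/2}\big(w(\tau)e^{-k\tau}-w(S)e^{-kS}\big).
\]
Integrate \eqref{cdf} by parts and use $e^{k^2/2-kt}\phi(t-k)=\phi(t)$. This yields
\begin{equation}\label{side1}
\E_kF_k=\int w(t)\phi(t)\big(\pi'(t-k)-(t-k)\pi(t-k)\big)\dif t+O(\delta+\varrho_n).
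\end{equation}
The integral is a cubic polynomial in $k$ with coefficients $O(\beps)$. Its leading coefficient is $(\chi(\theta_0)+o(1))/\sqrt n$.

\emph{Step 3: change of measure.} The $F_k$ are bounded, and $\E_0[F_k^2;\cG]\le n^{o(1)}\beps$ by \eqref{close}. Proposition~\ref{transfer} gives
\[
\E_kF_k=\E_0\Big[\big(w(\tau)e^{k\zeta}-w(S)e^{k\Upsilon}\big)e^{\Xi(kS-k^2/2)};\cG\Big]+O(n^{o(1)}\varrho_n).
\]
On $\cG$, the last exponential equals $1+\Xi(kS-k^2/2)+O(n^{o(1)}\eps^2)$. Apart from $\E_0[w(\tau)e^{k\zeta};\cG]$, two terms remain.

The first is $-\E_0[w(S)e^{k\Upsilon};\cG]$. By Taylor's formula it is a cubic polynomial in $k$, up to $O(\eps^2)$. The coefficients of $k^2$ and $k^3$ are $O(\eps)$ and $O(\eps^{3/2})$.

The second is the term containing $\Xi(kS-k^2/2)$. In it we use
\[
w(\tau)e^{k\zeta}-w(S)e^{k\Upsilon}=w(\tau)-w(S)+k\big(w(\tau)\zeta-w(S)\Upsilon\big)+O\big(n^{o(1)}(\zeta^2+\Upsilon^2)\big).
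\]
By \eqref{close}, this term is a cubic polynomial in $k$ with coefficients $O(n^{o(1)}\beps^{\,3/2})$, up to $O(n^{o(1)}\beps^{\,2})$.

Since $n^{o(1)}\beps^{\,3/2}=o(n^{-1/2})$, comparison with \eqref{side1} gives
\begin{equation}\label{moments}
\E_0[w(\tau)e^{k\zeta};\cG]=q_0+q_1k+q_2k^2+q_3k^3+O(\delta)+o(r_n),\qquad k=0,\dots,4,
\end{equation}
where $q_2=O(\beps)$ and $q_3=(\chi(\theta_0)+o(1))/\sqrt n$.

\emph{Step 4: the moment inequality.} The number $J_j=\E_0[w(\tau)y^j;\cG]$ is the $j$th forward difference at $k=0$ of the left side of \eqref{moments}. Hence
\[
J_2\le C\beps,\qquad|J_3|\ge cn^{-1/2}-C\delta,\qquad J_4\le C\delta+o(r_n).
\]
If $C\delta\ge\frac c2n^{-1/2}$, the theorem follows at once. Otherwise, the inequality $J_3^2\le J_2J_4$ gives
\[
\frac{c^2}{4n}\le C\beps\,\big(C\delta+o(r_n)\big).
\]
Since $r_n\asymp1/(n\beps)$, this proves \eqref{lower}. \hfill$\Box$

\section{Proof of Theorem~\ref{th2} and Theorem~\ref{th3}}\label{sec4}

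\subsection{A correction of the first three cumulants}

Let $H\in(\frac58,\frac34)$. Put $\bar\kappa=\omega_n/\sqrt n$ and $\bar r_n=\bar\kappa^2/\eps=\omega_n^2n^{2-4H}$. Then $\bar r_n$ has the order stated in Theorem~\ref{th2}. In each of the three cases,
\begin{equation}\label{orders2}
n^{-1}+\eps^2+\Lambda\omega_n/n+(\eps/n)^{1/2}\log n\le C\bar r_n.
\end{equation}

\begin{proposition}\label{correct}
There are independent centered variables $\xi_0,\xi_1,\xi_2$ with variance one, whose laws do not depend on $\theta$, and functions $t_*,t_0,t_1,t_2$ of $\theta$, with the following properties. The functions and their derivatives are $O(\sqrt\eps)$. If $\xi=(\xi_0,\xi_1,\xi_2)$ is independent of $X$ and $\zeta_\theta=t_*+t_0\xi_0+t_1\xi_1-t_2\xi_2$, then
\[
\sup_{\theta\in\Theta}\sup_x\big|P_\theta(S_\theta+\zeta_\theta\le x)-\Psi_\theta(x)\big|\le C\bar r_n.
\]
\end{proposition}

\begin{proof}
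Let $\kappa_*=6b/\sqrt n-\kappa_n$. By \eqref{cum}, $|\kappa_*|+|\dot\kappa_*|\le C_0\bar\kappa$ for some constant $C_0$. Let $\xi_0$ be a symmetric random sign. Let $\xi_1,\xi_2$ have the standardized two-point law with third moment $s_n=K\bar\kappa\eps^{-3/2}$, where $K$ is a constant. Its fourth moment is $1+s_n^2$. Set
\[
t_*=\frac b{\sqrt n}-m_n,\qquad t_1^3=\frac{2C_0\bar\kappa+\kappa_*}{s_n},\qquad t_2^3=\frac{2C_0\bar\kappa}{s_n},\qquad t_0=(\nu\eps-t_1^2-t_2^2)^{1/2}.
\]
Both $t_1$ and $t_2$ lie between $(C_0/K)^{1/3}\sqrt\eps$ and $(3C_0/K)^{1/3}\sqrt\eps$. Since $\nu$ is bounded below on $\Theta$, we can fix $K$ so large that $t_0^2\ge\nu\eps/2$. The bounds on the functions and their derivatives follow.

The variable $S_\theta+\zeta_\theta$ has mean $b/\sqrt n$, variance $1+O(1/n)$ and third cumulant $6b/\sqrt n$. Moreover,
\[
\E(\zeta_\theta-t_*)^4\le C\eps^2(1+s_n^2)\le C\bar r_n.
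\]
Now apply Lemma~\ref{edge}, and use \eqref{target} and \eqref{orders2}.
\end{proof}

\subsection{Proofs of the main theorems}

\noindent\textbf{Proof of Theorem~\ref{th2}.}
We first allow randomization. Let $\bar\theta$ be the point of $\Theta$ nearest to $\hat\theta_n$, and put
\[
\widetilde B_n=B_n+\sigma_B(\bar\theta)\zeta_{\bar\theta}/\sqrt n,\qquad\tilde\theta_n=a^{-1}\big(\widetilde B_n\vee n^{-1}\big).
\]
Outside a negligible event, $|\bar\theta-\theta|\le n^{-1/2}\log n$. In that case
\[
\Big|\frac{\sqrt n(\widetilde B_n-a)}{\sigma_B}-S_\theta-\zeta_\theta\Big|\le C(\eps/n)^{1/2}(\log n)\big(1+|\xi_1|+|\xi_2|\big).
\]
By \eqref{target} and \eqref{compare}, $S_\theta$ falls in any interval of length $l$ with probability at most $C(l+\bar r_n)$. Condition on $\xi$, and use \eqref{orders2} and Proposition~\ref{correct}. It follows that the distribution function of $\sqrt n(\widetilde B_n-a)/\sigma_B$ is $\Psi_\theta+O(\bar r_n)$. In particular, $P_\theta(\widetilde B_n\le1/n)\le C\bar r_n$. The equality case of \eqref{mono} now gives $\Delta_n(\tilde\theta_n,\theta)\le C\bar r_n$.

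To remove the randomization, write $\xi$ as a function of one uniform variable on $[0,1]$. Let $U$ be the fractional part of $n^3\,\one\cdot X$, and let $X^*=X-n^{-4}U\one$. Outside a negligible event, $|B_n(X^*)-B_n(X)|\le n^{-3}$. So the preceding argument still applies when the estimator is computed from $X^*$ and an independent uniform variable $U^*$.

Given the component of $X$ orthogonal to $\one$, the variable $n^3\,\one\cdot X$ is normal with variance at least $cn^7$. Averaging its density over the intervals $[j,j+1)$, $j\in\mathbb Z$, changes it by $O(n^{-3})$ in $L^1$. Hence the laws of $(X^*,U)$ and $(X^*,U^*)$ differ by $O(n^{-3})$ in total variation. We may therefore use $U$ in place of $U^*$. Both $B_n(X^*)$ and $U$ are symmetric functions of $X$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th3}.}
(i) Define $\theta_u$, $S$, $\cG$ and $L_u$ as in Section~\ref{sec33}. For every $H<\frac34$ and bounded $u$, the event $\cG^c$ is negligible, and Proposition~\ref{score}(i) gives
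\[
\partial_u\log L_u=S-u+O_2(\sqrt\eps)\qquad\text{under }P_u.
\]
Use \eqref{Ru} with $\widetilde L_u=e^{uS-u^2/2}$. We obtain $\E_0[R_u^2;\cG]\le n^{o(1)}\eps\to0$, uniformly for bounded $u$. Hence $\log L_u=uS-u^2/2+o_{P_0}(1)$. By \eqref{target} and \eqref{compare}, $S$ is asymptotically standard normal under $P_0$. This is the stated local asymptotic normality.

By H\'ajek's convolution theorem \cite{Haj70}, the limit law of a regular estimator in this experiment is the convolution of $N(0,\sigma_1^2(\theta_0))$ with a probability measure. So $s\ge\sigma_1(\theta_0)$.

(ii) The score of the pair $(\one\cdot X,|X|^2)$ is the conditional expectation of $\ell_\theta$ given that pair. Thus $I_n^\uparrow-I_n^{(2)}$ is the squared $L^2$ distance from $\ell_\theta$ to the functions of the pair. The variable $\alpha Q+\beta W+\gamma WQ$ is such a function, so Proposition~\ref{score}(ii) gives the bound. \hfill$\Box$

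\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
For $H<\frac23$, the interior of $\Theta$ contains a point outside $\mathcal E$, so Theorem~\ref{th1} gives $\mathcal D_n\ge cr_n$. The matching upper bound follows from \eqref{compare} if $H\le\frac58$, and from Theorem~\ref{th2} otherwise. For every $H\in(\frac58,\frac34)$, Theorem~\ref{th2} gives $\mathcal D_n=o(n^{4H-3})$. \hfill$\Box$

\section{Appendix}

Let $Y$ be the stationary solution of the Langevin equation, so that $X_t=Y_t-e^{-\theta t}Y_0$. We use the following facts from \cite[Section 2]{CKM03}. The spectral density of $Y$ is a constant multiple of $|x|^{1-2H}/(\theta^2+x^2)$. For $H\ne\frac12$, as $t\to\infty$,
\begin{equation}\label{decay}
\E[Y_0Y_t]=H(2H-1)\theta^{-2}t^{2H-2}+O(t^{2H-4}).
\end{equation}
For $H=\frac12$ the decay is exponential. The correlation of $Y_0$ and $Y_t$ depends on $(\theta,t)$ only through $\theta t$, so these estimates are uniform on $\Theta$. Sampling gives
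\begin{equation}\label{spec}
\rho_k=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}f_\theta(\lambda)\dif\lambda,\qquad
f_\theta(\lambda)=c_{H,h}\sum_{m\in\mathbb Z}\frac{|x_m|^{1-2H}}{\theta^2+x_m^2},\qquad x_m=\frac{\lambda+2\pi m}h.
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{cov}.}
(a) The term $m=1$ in \eqref{spec} shows that $f_\theta\ge c$. Each derivative of $f_\theta$ in $\theta$ is bounded in absolute value by a constant times $f_\theta$. Put $u_j=e^{-\theta jh}$. For $x\in\R^n$,
\[
x^\top\Sigma x=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{j=1}^nx_je^{ij\lambda}-x\cdot u\Big|^2f_\theta(\lambda)\dif\lambda.
\]
By Parseval's identity this is at least $c|x|^2$. The first two derivatives of $x\cdot u$ are bounded by $C|x|\le C(x^\top\Sigma x)^{1/2}$. Differentiation under the integral and the Cauchy--Schwarz inequality give the remaining bounds.

(b) We have
\begin{equation}\label{entries}
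\Sigma_{ij}=\rho_{i-j}-u_i\rho_j-u_j\rho_i+au_iu_j.
\end{equation}
This gives the bounds on the diagonal. With \eqref{decay}, it also gives
\begin{equation}\label{entry}
|\Sigma_{ij}|\le C(1+|i-j|)^{2H-2},
\end{equation}
with exponential decay if $H=\frac12$. The bounds on the sums follow. The lower bound on $\one^\top\Sigma\one$ follows from (a) if $H\le\frac12$. For $H>\frac12$, the variance of $\sum_jY_{jh}$ has order $n^{2H}$ by \eqref{decay}, while $\sum_j(X_{jh}-Y_{jh})$ is bounded in $L^2$.

(c) Since $\rho\in\ell^2$ and $u\in\ell^1$, formula \eqref{entries} gives $\tr\Sigma^2=\sum_{i,j\le n}\rho_{i-j}^2+O(1)$. Thus
\[
\frac2n\tr\Sigma^2=\sigma_B^2-4\sum_{k\ge1}\Big(1\wedge\frac kn\Big)\rho_k^2+O(1/n).
\]
For $H\le\frac12$ the sum is $O(1/n)$. For $H>\frac12$, by \eqref{decay}, it equals
\[
H^2(2H-1)^2\theta^{-4}h^{4H-4}\Big(\frac1{4H-2}+\frac1{3-4H}\Big)n^{4H-3}+O(1/n).
\]
Smoothness follows from $\sigma_B^2=\frac1\pi\int f_\theta^2$.

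(d) The first bound follows from \eqref{entry} and Young's inequality $\sum_{k,l}|x_kx_lx_{k+l}|\le\|x\|_{3/2}^3$. For $H<\frac23$, the same estimate and \eqref{entries} give the limit of $\frac1n\tr\Sigma^3$ by dominated convergence. Finally, \eqref{decay} and \eqref{entries} give
\[
|(\Sigma^2)_{jj}-\sigma_B^2/2|\le C\big(j^{2H-2}+j^{4H-3}+(n+1-j)^{4H-3}\big).
\]
All three exponents are less than $-\frac13$ when $H<\frac23$. Squaring and summing finishes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{edge}.}
The Cauchy--Schwarz inequality gives $\kappa^2\le C\iota$. Let $\varphi$ be the characteristic function of $U$, and put $q(t)=i\mu t-vt^2/2+\kappa(it)^3/6$. The proposed expansion has Fourier--Stieltjes transform $e^{-t^2/2}(1+q(t))$.

Let $t_0=c'\iota^{-1/4}$ with $c'$ small. For $|t|\le t_0$, Taylor's formula gives $\log\varphi(t)=-t^2/2+q(t)+O(\iota t^4)$. Using $|e^x-1-x|\le|x|^2e^{(\operatorname{Re}x)\vee0}$, we obtain
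\[
|\varphi(t)-e^{-t^2/2}(1+q(t))|\le C\iota\,(t^2+t^8)e^{-t^2/4}.
\]
For $|t|>t_0$ and $n\ge8$, we have $|\varphi(t)|\le(1+4c^2t^2/n)^{-n/4}\le Ct^{-4}$. The transform of the expansion is also $O(t^{-4})$. So the integral of $|\varphi(t)-e^{-t^2/2}(1+q(t))|/|t|$ over $\R$ is $O(\iota)$, and Fourier inversion gives the result. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{zeros}.}
Since $\rho\in\ell^{3/2}$, the Hausdorff--Young inequality gives $f_\theta\in L^3$ and $\mu_3=\frac1{2\pi}\int f_\theta^3$. The series \eqref{spec} extends holomorphically to the sector $|\arg\theta|<\pi/4$, where it is locally dominated by a multiple of $f_1$. Hence $\mu_3$, $\sigma_B$ and $\chi$ are real analytic on $(0,\infty)$.

The equation $\chi(\theta)=0$ is equivalent to
\[
\frac{4a\mu_3}{\sigma_B^4}=\frac{3(2H+1)}{4H}.
\]
As $\theta\to\infty$, the bound $|\rho_k|/a\le C_H(1+\theta h|k|)^{2H-2}$ shows that $(\rho_k/a)_{k\ne0}\to0$ in $\ell^{3/2}$. The left side therefore tends to $1$, while the right side exceeds $\frac32$. So $\chi$ is not identically zero, and its zeros have no accumulation point in $(0,\infty)$. \hfill$\Box$

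\end{document}
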